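\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Geometric Analysis of the Logarithmic Energy of at Most $2d$ Points:\\
Counterexamples to the Dragnev--Musin Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We disprove the conjecture of Dragnev and Musin that, for $2\le k\le d$, every local minimizer of the logarithmic energy of $d+k$ points on the unit sphere of $\R^d$ consists of $k$ mutually orthogonal regular simplices. They proved it for $k=2$. We show that \emph{(i)} all such unions of simplices are indeed local minimizers, but \emph{(ii)} other local minimizers exist for every pair $(d,k)$ with $k\ge1617$ and $d-k\ge30105$. The conjecture therefore fails everywhere in its range outside two strips of bounded width. Both results extend to the Riesz $s$-energy for $0<s\le2$, which includes the Coulomb energy. Following the landscape analysis of neural collapse by Zhu et al., we treat the energy as a convex function of a matrix product and trace all negative curvature to the null space of a factor. We then find a null space that supplies no descent direction. It comes from the strongly regular graph of Fischer's sporadic group $\mathrm{Fi}_{23}$, and our smallest example has $31671$ points in $\R^{30888}$. The proofs need no computer.
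\end{abstract}

\section{Introduction}

Distributing points on a sphere so as to minimize a repulsive energy is a classical problem of discrete geometry. The logarithmic energy, whose minimization amounts to maximizing the product of all distances, is among its most studied instances. Global minimizers are known only in special cases \cite{ky,dlt,ck}, and computer searches typically find many local minimizers \cite{ballinger}. Since a descent method can stop at any of them, one would like to know all local minimizers, at least when the number of points is comparable to the dimension.

\paragraph{\emph{A Conjectured Landscape: Orthogonal Simplices.}}
For $d+1$ points in $\R^d$ the regular simplex is optimal, and for $2d$ points the cross-polytope is optimal \cite{ky,ck}. A natural family interpolates between them. Split $\R^d$ into $k$ orthogonal subspaces and inscribe a regular simplex in the unit sphere of each, which gives $d+k$ points. The same family appears in the study of neural collapse with many classes \cite{alcala}. Dragnev and Musin \cite{dm} proved that for $k=2$ these configurations are exactly the local minimizers of the logarithmic energy, and they proposed the following extension.

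\begin{conjecture}[{\cite[Section 6.3]{dm}; see also \cite{musin}}]\label{conj}
For $2\le k\le d$, the local minimizers of the logarithmic energy of $d+k$ points on $\mathbb S^{d-1}$ are the unions of $k$ mutually orthogonal regular simplices whose dimensions are positive and sum to $d$.
\end{conjecture}

\paragraph{\emph{Towards a Resolution: Curvature from the Null Space.}}
Our approach comes from a different subject. Zhu, Ding, Zhou, Li, You, Sulam and Qu \cite{zhu} studied the training loss of a classifier with unconstrained features, which is a convex function of a matrix product plus a penalty. Its Hessian is the sum of a nonnegative term, which sees only the first-order change of the product, and a term built from a dual matrix. A rank-one perturbation in the null space of a factor makes the first term vanish. Whether it has negative curvature is then decided by comparing the norm of the dual matrix with a threshold.

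The energy of a spherical configuration is a convex function of its Gram matrix, so its Hessian splits in the same way. However, the configurations of interest span $\R^d$, so a perturbation in the null space now has a cost in the first term. We compare this cost with the gain from the second term. For orthogonal unions the comparison is again a spectral threshold. For a configuration built from a graph, it depends on how much of a null vector can be concentrated on the neighbors of one vertex.

\paragraph{Contributions of This Work.}
The following results hold for the logarithmic energy and for every Riesz exponent $0<s\le2$. Table~\ref{tab} compares them with earlier work.
\begin{itemize}
\item \textbf{\emph{A Spectral Test for Orthogonal Unions.}} We give a condition under which an orthogonal union of local minimizers is a local minimizer. It shows that every configuration named in Conjecture~\ref{conj} is one.
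\item \textbf{\emph{Counterexamples with Fixed $k$.}} For $k=783$ and infinitely many $d$, we construct local minimizers in which no two points are orthogonal. They are strict up to orthogonal transformations.
\item \textbf{\emph{Failure in Almost the Whole Range.}} Combining the two results, we obtain counterexamples for all $(d,k)$ with $k\ge1617$ and $d-k\ge30105$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Results on the logarithmic energy of $d+k$ points on $\mathbb S^{d-1}$.}\label{tab}
\begin{tabular}{l|l|l}
\hline
 & Range & Result\\ \hline
\cite{ky,ck} & $k=d$ & global minimizer\\
\cite{dm} & $k=2$ & Conjecture~\ref{conj} holds\\
\cite{armentano} & $d+k\le6$ & critical configurations\\
\cite{musin} & $2\le k\le d$, all distances $\ge\sqrt2$ & minimizers are orthogonal simplices\\ \hline
This paper & $2\le k\le d$ & orthogonal simplices are local minimizers\\
This paper & $k\ge1617$, $d-k\ge30105$ & Conjecture~\ref{conj} fails\\ \hline
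\end{tabular}
\end{table}

\paragraph{Relationship to the Prior Arts.}
The closest work is \cite{dm}. To our knowledge, Conjecture~\ref{conj} had not been decided for any pair $(d,k)$ with $k\ge3$. We draw on three sources.
\begin{itemize}
\item \textbf{\emph{Energy Minimization.}} The low rank of the matrix of forces is central to \cite{dm}. Our estimate for a single simplex is essentially their Lemma~5.1, and our test for orthogonal unions generalizes their computation for two simplices.
\item \textbf{\emph{Factorized Convex Problems.}} We take the splitting of the Hessian and the null-space directions from \cite{zhu}. They belong to a line of work on low-rank factorization that includes \cite{bm,journee}.
\item \textbf{\emph{Strongly Regular Graphs.}} Embedding such a graph in an eigenspace, and decomposing the eigenspace relative to a vertex, are classical tools \cite{dgs,cgs}. Bondarenko's counterexample to Borsuk's conjecture \cite{bondarenko} is an earlier use of an exceptional graph to refute a geometric statement.
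\end{itemize}

\paragraph{Notations and Organization.}
We write $\one$ and $J$ for the all-ones vector and matrix, $\circ$ for the entrywise product, and $\otimes$ for the Kronecker product. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{The Problem Setup}\label{sec:setup}

We first define the energies and then describe their Hessians through the Gram matrix.

\subsection{Basics of Energy on the Sphere}
A \emph{configuration} is a matrix $X\in\R^{N\times d}$ whose rows $x_1,\dots,x_N$ are distinct unit vectors. Put $g_{ij}=\ip{x_i}{x_j}$. The Riesz $s$-energy is $\sum_{i\ne j}\|x_i-x_j\|^{-s}$ for $s>0$, and $s=0$ refers to the logarithmic energy $-\sum_{i\ne j}\log\|x_i-x_j\|$. \emph{Throughout, $s\in[0,2]$ is fixed.} Up to a positive factor and an additive constant, the energy equals
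\begin{equation}\label{eq:f}
f(X)=\frac12\sum_{i\ne j}h(g_{ij}),\qquad h'(x)=\frac{(1-x)^{-p}}{p},\qquad p=1+\frac s2\in[1,2].
\end{equation}
All derivatives of $h$ of positive order are positive on $(-\infty,1)$, and $h''(0)=1$.

We call $X$ \emph{centered} if $X^\top\one=0$. For $\ell\ge2$, the regular simplex $\Delta_\ell\in\R^{\ell\times(\ell-1)}$ is centered, has inner products $-1/(\ell-1)$, and satisfies $\Delta_\ell^\top\Delta_\ell=\frac{\ell}{\ell-1}I$. The \emph{orthogonal sum} $X_1\oplus\dots\oplus X_L$ is the block diagonal matrix with blocks $X_a$. Thus Conjecture~\ref{conj} concerns the sums $\Delta_{\ell_1}\oplus\dots\oplus\Delta_{\ell_k}$. In such a sum, no two distinct points have a positive inner product.

\subsection{Problem Formulation Based on the Gram Matrix}
By the Lagrange condition, $X$ is a critical point of $f$ on the product of spheres if and only if some matrix $M$ satisfies
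\begin{equation}\label{eq:M}
M_{ij}=h'(g_{ij})\quad(i\ne j),\qquad MX=0.
\end{equation}
The diagonal is then determined by $M_{ii}=-\sum_{j\ne i}h'(g_{ij})g_{ij}$. For a centered critical point, let $P$ be the orthogonal projection onto the null space of $X^\top$, and define
\[
S=h'(0)J-M,\qquad \sigma(X)=\lambda_{\max}(S),\qquad \varphi(X)=\lambda_{\min}(X^\top X).
\]
The matrix $S$ plays the role of the dual matrix. It is symmetric and $SX=0$, so $S=PSP$ and $\sigma(X)\ge0$.

A matrix $U\in\R^{N\times d}$ is \emph{tangent} at $X$ if its rows satisfy $\ip{u_i}{x_i}=0$. It changes the Gram matrix to first order by
\[
Z=UX^\top+XU^\top ,
\]
which has zero diagonal. By Lemma~\ref{lem:hess}, the Hessian of $f$ is
\begin{equation}\label{eq:Q}
\nabla^2f(X)[U,U]=Q_X(U)+h'(0)\|U^\top\one\|^2,\qquad
Q_X(U):=\frac12\sum_{i\ne j}h''(g_{ij})Z_{ij}^2-\ip{S}{UU^\top}.
\end{equation}
Only the last term of $Q_X$ can be negative, and it depends only on the null-space component $PU$.

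\begin{definition}[Stable Configuration]
A configuration $X\in\R^{N\times d}$ is \emph{stable} if it is a centered critical point of rank $d$ and $Q_X(U)>0$ for every tangent $U$ with $Z\ne0$.
\end{definition}

A stable configuration is a local minimizer of $f$, strict up to orthogonal transformations (Lemma~\ref{lem:local}). The definition omits the term $h'(0)\|U^\top\one\|^2$ because it is not additive over orthogonal sums.

\section{Main Theoretical Results}\label{sec:main}

We first show that the conjectured configurations are local minimizers, and then that there are others.

\subsection{Local Optimality Conditions for Orthogonal Sums}

\begin{theorem}[Spectral Test for Orthogonal Sums]\label{thm:sum}
Let $X_1,\dots,X_L$ be stable, with dual matrices $S_1,\dots,S_L$. Then $X=X_1\oplus\dots\oplus X_L$ is a critical point, and the following hold.
\begin{itemize}
\item[(i)] If $\sigma(X_a)<\varphi(X_b)$ for all $a\ne b$, then $X$ is stable.
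\item[(ii)] If, for some $a\ne b$, the matrix $S_a$ has an eigenvector orthogonal to $\one$ with eigenvalue larger than $\varphi(X_b)$, then the Hessian at $X$ has a negative eigenvalue.
\end{itemize}
Moreover, every orthogonal sum of regular simplices is stable.
\end{theorem}

The proof, in Appendix~\ref{app:sum}, decomposes $Q_X$ into one term for each block and one for each pair of blocks.

\paragraph{Remark.} The direction used in (ii) is a null vector of one block times a direction in the span of another. If the second block were replaced by an unused coordinate, the cost $\varphi(X_b)$ would drop to zero. That is the situation exploited in \cite{zhu}.

\subsection{Local Minimizers That Are Not Sums of Simplices}

Theorem~\ref{thm:sum} suggests looking for a stable configuration that cannot be decomposed and is not a simplex. Our main result provides an infinite family.

\begin{theorem}[Indecomposable Local Minimizers]\label{thm:fischer}
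For every integer $m\ge1$ there is a stable configuration $F_m$ of $N=31671\,m$ points in dimension $d=N-783$ with the following properties.
\begin{itemize}
\item[(i)] No two points are orthogonal, and $0<\max_{i\ne j}g_{ij}\le 1/(3520\,m)$.
\item[(ii)] $\sigma(F_m)<\varphi(F_m)$ and $1<\varphi(F_m)<1+1/(39\,m)$.
\item[(iii)] $F_m$ has larger energy than some orthogonal sum of regular simplices with the same $N$ and $d$.
\end{itemize}
\end{theorem}

The configuration $F_1$ does not depend on $s$. Its Gram matrix is
\begin{equation}\label{eq:G}
G=I-\frac1{390}A+\frac1{3520}(J-I-A),
\end{equation}
where $A$ is the adjacency matrix of the $\mathrm{Fi}_{23}$ graph. To obtain $F_m$, we replace each point by a regular simplex with $m$ vertices.

The proof is in Appendix~\ref{app:fischer}. Roughly, a null-space perturbation can lower the energy only if at least half of $\|Z\|^2$ lies on the edges of the graph. Every neighborhood in this graph has a large spectral gap, which limits that fraction to $2/5$. Adding simplices to $F_m$ then gives the general statement, proved in Appendix~\ref{app:range}.

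\begin{theorem}[Failure of Conjecture~\ref{conj}]\label{thm:range}
Suppose that either
\[
k\ge1617\ \text{ and }\ d-k\ge30105,\qquad\text{or}\qquad k\ge784\ \text{ and }\ d-k\ge2.6\cdot10^7 .
\]
Then the energy \eqref{eq:f} of $d+k$ points on $\mathbb S^{d-1}$ has a stable local minimizer that is neither an orthogonal sum of regular simplices nor a global minimizer.
\end{theorem}

\paragraph{Remark.} The case $s=0$ of either theorem refutes the conjecture. It also rules out two natural repairs.
\begin{itemize}
\item \textbf{Taking the Dimension Large.} One might expect the conjecture to hold for fixed $k$ once $d$ is large. For every $k\ge784$ it fails for all large $d$.
\item \textbf{Assuming Nearly Optimal Separation.} The conjectured description is known for configurations whose distances are all at least $\sqrt2$; see \cite{musin} and \cite[Theorem 6.2]{dm}. The minimal distance of $F_m$ tends to $\sqrt2$ as $m\to\infty$, so no smaller constant works in all dimensions.
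\end{itemize}

\section{Conclusion}\label{sec:conc}

Orthogonal sums of regular simplices are always local minimizers of the logarithmic energy. For almost all $(d,k)$ with $2\le k\le d$, they are not the only ones. Both facts follow from estimating the Hessian along the null space of the Gram matrix. Our theorems do not decide every individual pair $(d,k)$. Apart from finitely many pairs, the undecided ones lie in two strips.

\paragraph{Small Values of $k$.} The conjecture holds for $k=2$ and fails for $k=783$. We do not know the smallest $k$ for which it fails, and we do not claim that $F_1$ is the smallest counterexample.

\paragraph{Nearly $2d$ Points.} Our examples need $d-k\ge30105$. In particular, we leave open whether the cross-polytope is the only local minimizer with $2d$ points.

\appendix

\paragraph{Organization of the Appendices.} Appendix~\ref{app:basics} contains two standard lemmas and the one external result that we use. Appendices~\ref{app:sum}, \ref{app:fischer} and \ref{app:range} prove the three theorems in order.

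\section{Basics}\label{app:basics}

\begin{lemma}\label{lem:hess}
Formula \eqref{eq:Q} holds at every centered critical point.
\end{lemma}
\begin{proof}
Move each point along the geodesic $x_i+\tau u_i-\frac12\tau^2\|u_i\|^2x_i+O(\tau^3)$. At $\tau=0$ we have $\dot g_{ij}=Z_{ij}$ and $\ddot g_{ij}=2\ip{u_i}{u_j}-g_{ij}(\|u_i\|^2+\|u_j\|^2)$. By the formula for $M_{ii}$, the second derivative of $f$ is $\frac12\sum_{i\ne j}h''(g_{ij})Z_{ij}^2+\ip{M}{UU^\top}$. Now substitute $M=h'(0)J-S$.
\end{proof}

\begin{lemma}\label{lem:local}
If $X$ is stable, then $f(X')>f(X)$ for every configuration $X'$ that is close enough to $X$ and outside the orbit $\{XR:R\in O(d)\}$.
\end{lemma}
\begin{proof}
If $Z=0$, then $U=X\Omega$ with $\Omega=-U^\top X(X^\top X)^{-1}$, and $X(\Omega+\Omega^\top)X^\top=0$ shows that $\Omega$ is skew-symmetric. So $U$ is tangent to the orbit. Since $\nabla^2f(X)[U,U]\ge Q_X(U)$, the Hessian is positive definite on the normal space of the orbit. After an orthogonal transformation, a nearby $X'$ is joined to $X$ by a short geodesic normal to the orbit. Taylor's formula along this geodesic gives the claim.
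\end{proof}

A graph is \emph{strongly regular with parameters $(n,r,\lambda,\mu)$} if it is $r$-regular on $n$ vertices, adjacent vertices have $\lambda$ common neighbors, and distinct nonadjacent vertices have $\mu$. Its eigenvalues on $\one^\perp$ are the roots of $x^2-(\lambda-\mu)x-(r-\mu)$.

\begin{lemma}[{The Fischer graphs; see \cite{fischer} and \cite[Chapter 10]{bvm}}]\label{lem:graph}
Let $\Gamma$ be the graph on the $3$-transpositions of $\mathrm{Fi}_{23}$ in which distinct commuting elements are adjacent. Then $\Gamma$ is strongly regular with parameters $(31671,3510,693,351)$. The neighbors of each vertex induce the $\mathrm{Fi}_{22}$ graph, which is strongly regular with parameters $(3510,693,180,126)$.
\end{lemma}

We use only these parameters. They show that $\Gamma$ has eigenvalues $3510$, $351$, $-9$ with multiplicities $1$, $782$, $30888$, and that each neighborhood has eigenvalues $63$ and $-9$ on $\one^\perp$.

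Finally, $h'''(x)=(p+1)(1-x)^{-p-2}$ with $1\le p\le2$, which gives
\begin{equation}\label{eq:h3}
h'''(x)\le3.01\quad\text{for }x\le\tfrac1{3520},\qquad
h'''(x)\ge0.9(p+1)\ge1.8\quad\text{for }-\tfrac1{39}\le x\le0 .
\end{equation}

\section{Proof of Theorem~\ref{thm:sum}}\label{app:sum}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The sum $X$ is centered and has full column rank. The matrix $h'(0)J-\operatorname{diag}(S_1,\dots,S_L)$ satisfies \eqref{eq:M}. Hence $X$ is critical, with $S=\operatorname{diag}(S_1,\dots,S_L)$.

Split a tangent $U$ into blocks $U_{ab}$, indexed by the points of $X_a$ and the coordinates of $X_b$. Then $U_{aa}$ is tangent at $X_a$, the other blocks are arbitrary, and $Z_{ab}=U_{ab}X_b^\top+X_aU_{ba}^\top$. Since $h''(0)=1$,
\begin{equation}\label{eq:split}
Q_X(U)=\sum_aQ_{X_a}(U_{aa})+\sum_{a<b}\Big(\|Z_{ab}\|^2-\ip{S_a}{U_{ab}U_{ab}^\top}-\ip{S_b}{U_{ba}U_{ba}^\top}\Big).
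\end{equation}

(i) Let $P_a$ be the projection onto the null space of $X_a^\top$. We have $P_aZ_{ab}=P_aU_{ab}X_b^\top$ and $(I-P_a)Z_{ab}P_b=X_aU_{ba}^\top P_b$. Therefore
\[
\|Z_{ab}\|^2\ge\varphi(X_b)\|P_aU_{ab}\|^2+\varphi(X_a)\|P_bU_{ba}\|^2 .
\]
Also $\ip{S_a}{U_{ab}U_{ab}^\top}\le\sigma(X_a)\|P_aU_{ab}\|^2$, because $S_a=P_aS_aP_a$. Put $\theta=\max_{a\ne b}\sigma(X_a)/\varphi(X_b)\in[0,1)$. Each bracket in \eqref{eq:split} is then at least $(1-\theta)\|Z_{ab}\|^2$.

Each term $Q_{X_a}(U_{aa})$ is positive if $Z_{aa}\ne0$. If $Z_{aa}=0$, then $P_aU_{aa}X_a^\top=0$, so $P_aU_{aa}=0$ and the term vanishes. Hence $Q_X(U)>0$ whenever $Z\ne0$.

(ii) Let $w\perp\one$ be a unit eigenvector of $S_a$ with eigenvalue $\lambda>\varphi(X_b)$, and let $z$ be a unit vector with $\|X_bz\|^2=\varphi(X_b)$. Take $U_{ab}=wz^\top$ and all other blocks zero. Then $U^\top\one=0$, and \eqref{eq:Q} and \eqref{eq:split} give $\nabla^2f(X)[U,U]=\varphi(X_b)-\lambda<0$.

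The last assertion follows from (i) and Lemma~\ref{lem:simplex}.
\end{proof}

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:simplex}
For $\ell\ge2$ the simplex $\Delta_\ell$ is stable, and $\sigma(\Delta_\ell)\le1<\varphi(\Delta_\ell)=1+\frac1{\ell-1}$.
\end{lemma}
\begin{proof}
Let $\gamma=-1/(\ell-1)$ and $b=h'(0)-h'(\gamma)$. The matrix $h'(\gamma)J$ satisfies \eqref{eq:M}, so $S=bJ$. Bernoulli's inequality gives $\sigma(\Delta_\ell)=\ell b=\frac\ell p\big(1-(1-\frac1\ell)^p\big)\le1$.

For $\ell=2$ there is no nonzero tangent matrix, so let $\ell\ge3$. The vector $r=Z\one=\Delta_\ell U^\top\one$ satisfies $r\perp\one$ and $\|r\|^2=\frac{\ell}{\ell-1}\|U^\top\one\|^2$. By Cauchy--Schwarz,
\[
2\|r\|^2=\sum_{i\ne j}Z_{ij}(r_i+r_j)\le\|Z\|\sqrt{2(\ell-2)}\,\|r\| .
\]
Thus $\|r\|^2\le\frac{\ell-2}2\|Z\|^2$, and
\[
Q_{\Delta_\ell}(U)\ge\frac12\Big(h''(\gamma)-\frac{(\ell-1)(\ell-2)}{\ell}\,b\Big)\|Z\|^2 .
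\]
Since $p+1\le3$,
\[
\frac{b}{h''(\gamma)}=\int_\gamma^0\Big(\frac{1-\gamma}{1-x}\Big)^{p+1}dx\le\int_\gamma^0\Big(\frac{1-\gamma}{1-x}\Big)^{3}dx=\frac{\ell(2\ell-1)}{2(\ell-1)^3}.
\]
The coefficient of $\|Z\|^2$ is therefore positive, because $(2\ell-1)(\ell-2)<2(\ell-1)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fischer}}\label{app:fischer}

We first construct the configurations. Let $A$ be the adjacency matrix of $\Gamma$, and put
\[
n=31671,\qquad \eps=\frac{783}{30888}=\frac{29}{1144}<0.02535<\frac1{39}.
\]
Let the columns of $X_0\in\R^{n\times30888}$ be an orthogonal basis of the $(-9)$-eigenspace of $A$, each of squared norm $n/30888=1+\eps$. The matrix $X_0X_0^\top$ is a multiple of a spectral projection of $A$, so it is a linear combination of $I$, $A$ and $J$. Its trace is $n$, so its diagonal entries are $1$. The relations $AX_0=-9X_0$ and $X_0^\top\one=0$ give the entry $-9/3510$ on edges and $8/28160$ on non-edges. Hence $X_0X_0^\top$ is the matrix $G$ in \eqref{eq:G}. The projection onto the null space of $X_0^\top$ is $P_0=I-G/(1+\eps)$, of rank $783$.

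For $m=1$, set $t=1$ and $F_1=X_0$. For $m\ge2$, set
\[
F_m=\big[\ \sqrt t\;X_0\otimes\one_m\ \ \big|\ \ \sqrt{1-t}\;I_n\otimes\Delta_m\ \big],
\]
where $t\in(0,1/m)$ is chosen in Lemma~\ref{lem:crit}. This configuration is centered and has $N=nm$ points in dimension $N-783$. It has full column rank, and $P=P_0\otimes\frac1mJ_m$. Its points form clusters of size $m$, one for each vertex of $\Gamma$. The inner products of distinct points are
\begin{equation}\label{eq:abc}
\alpha=-\frac t{390},\qquad \beta=\frac t{3520},\qquad \gamma=\frac{mt-1}{m-1}<0
\end{equation}
for adjacent clusters, for distinct nonadjacent clusters, and within a cluster, respectively. When $m=1$, all terms below that involve $\gamma$ are omitted.

Let $L(x)=L(0)+cx$ be the affine function that agrees with $h'$ at $\alpha$ and $\beta$. Its slope $c$ is the mean of the increasing convex function $h''$ on $[\alpha,\beta]$. With \eqref{eq:h3}, this gives for every $t\in(0,1]$
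\begin{equation}\label{eq:c}
0.99<\Big(\frac{390}{391}\Big)^3\le c\le\frac{h''(\alpha)+h''(\beta)}2\le1-\frac{0.9\,t}{390}+\frac{1.505\,t}{3520}<1 .
\end{equation}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:fischer}]
Property (i) follows from \eqref{eq:abc}. Criticality and (ii) follow from Lemma~\ref{lem:crit} and \eqref{eq:c}, and (iii) is Lemma~\ref{lem:energy}. It remains to prove that $Q_X(U)>0$ for $X=F_m$ and every tangent $U$ with $Z\ne0$.

\paragraph{Isolating the Null-Space Component.} Define
\[
Y=PUX^\top,\qquad Z_1=Y+Y^\top,\qquad Z_2=(I-P)Z(I-P),\qquad z_1=\|Z_1\|,\quad z_2=\|Z_2\| .
\]
Since $PX=0$, we have $Z=Z_1+Z_2$ and $Y=PY(I-P)$. The matrices $Y$, $Y^\top$ and $Z_2$ are therefore mutually orthogonal. As $Z$ has zero diagonal, $2Y_{ii}=-(Z_2)_{ii}$. Hence
\begin{equation}\label{eq:orth}
\|Z\|^2=z_1^2+z_2^2,\qquad z_1^2=2\|Y\|^2,\qquad 4\sum_iY_{ii}^2\le z_2^2 .
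\end{equation}
Lemma~\ref{lem:crit} gives $S\preceq c\,\varphi(X)P$, so
\begin{equation}\label{eq:gain}
2\ip{S}{UU^\top}\le2c\,\varphi(X)\|PU\|^2\le2c\|Y\|^2=c\,z_1^2 .
\end{equation}

\paragraph{Bounding the Mass on Edges and within Clusters.} Let $E=A\otimes J_m$ and $C=I_n\otimes(J_m-I_m)$. These symmetric $0/1$ matrices mark the pairs with inner products $\alpha$ and $\gamma$.

The $i$th column of $Y$ has the form $u\otimes\one_m$ with $X_0^\top u=0$. If point $i$ lies in the cluster of the vertex $v$, then $u_v=Y_{ii}$. Applying Lemma~\ref{lem:nbr} to each column and summing gives the first of the relations
\[
\|E\circ Y\|^2\le\frac15\|Y\|^2+57m\sum_iY_{ii}^2,\qquad \|C\circ Y\|^2=(m-1)\sum_iY_{ii}^2 .
\]
The second holds because each column is constant on clusters. Now $\|E\circ Z_1\|\le2\|E\circ Y\|$, and likewise for $C$. By \eqref{eq:orth},
\[
\|E\circ Z_1\|^2\le\frac25z_1^2+57m\,z_2^2,\qquad \|C\circ Z_1\|^2\le(m-1)z_2^2 .
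\]
We add back $Z_2$, using $(a+b)^2\le\frac65a^2+6b^2$ for $E$ and $(a+b)^2\le2a^2+2b^2$ for $C$. This gives
\begin{equation}\label{eq:mass}
\|E\circ Z\|^2\le0.48\,z_1^2+75m\,z_2^2,\qquad \|C\circ Z\|^2\le2m\,z_2^2 .
\end{equation}

\paragraph{Proving Positive Curvature.} Put $D=h''(\beta)-h''(\alpha)>0$ and $D'=h''(\beta)-h''(\gamma)>0$. By \eqref{eq:h3}, the bound $t\le1/m$, and Lemma~\ref{lem:crit},
\[
D\le3.01(\beta-\alpha)\le\frac{0.0086}m,\qquad D'\le3.01(\beta-\gamma)\le\frac{0.154}m .
\]
Also $h''(\beta)\ge1$, and \eqref{eq:c} gives $h''(\beta)-c\ge D/2$. Combining these bounds with \eqref{eq:orth}--\eqref{eq:mass}, we obtain
\begin{align*}
2Q_X(U)&\ge h''(\beta)(z_1^2+z_2^2)-D\|E\circ Z\|^2-D'\|C\circ Z\|^2-c\,z_1^2\\
&\ge(0.5-0.48)D\,z_1^2+(1-0.645-0.308)\,z_2^2\\
&=0.02\,D\,z_1^2+0.047\,z_2^2 .
\end{align*}
The right side is positive when $Z\ne0$, so $F_m$ is stable.
\end{proof}

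\subsection{Supporting Lemmas}

The first lemma is where the neighborhoods of $\Gamma$ are used. We write $w\sim v$ for adjacency.

\begin{lemma}[Null Vectors on a Neighborhood]\label{lem:nbr}
If $X_0^\top u=0$, then for every vertex $v$,
\[
\sum_{w\sim v}u_w^2\le\frac15\|u\|^2+57\,u_v^2 .
\]
\end{lemma}
\begin{proof}
The null space of $X_0^\top$ is $\R\one\oplus V$, where $V$ is the $351$-eigenspace of $A$. Evaluating on the three eigenspaces shows that the projection onto $V$ is
\[
\Pi=\frac1{360}\Big(A+9I-\frac19J\Big).
\]
Let $e_v$ be the coordinate vector of $v$. The vector $q=\frac{81}2\Pi e_v$ has entry $1$ at $v$, entries $1/10$ at its neighbors, and entries $-1/80$ elsewhere. Also $\|q\|^2=81/2$.

Write $u=a\one+bq+u'$ with $u'\in V$ and $u'\perp q$. Then $u'_v=0$, and so $\sum_{w\sim v}u'_w=351u'_v=0$. Let $r$ agree with $u'$ on the neighbors of $v$ and vanish elsewhere. Its entries sum to zero, so the eigenvalues of the neighborhood give $r^\top Ar\le63\|r\|^2$. Hence
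\[
\|\Pi r\|^2=r^\top\Pi r\le\frac{63+9}{360}\|r\|^2=\frac15\|r\|^2 .
\]
Since $\|r\|^2=\ip{r}{u'}=\ip{\Pi r}{u'}$, it follows that $\|r\|^2\le\frac15\|u'\|^2$. We also have
\[
u_v=a+b,\qquad \|u\|^2=31671a^2+\frac{81}2b^2+\|u'\|^2,\qquad \sum_{w\sim v}u_w^2=3510\Big(a+\frac b{10}\Big)^2+\|r\|^2 .
\]
The lemma now follows from the identity
\[
\frac15\Big(31671a^2+\frac{81}2b^2\Big)+57(a+b)^2-3510\Big(a+\frac b{10}\Big)^2=30\Big(b-\frac{49}5a\Big)^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Choice of $t$]\label{lem:crit}
For $m=1$, and for $m\ge2$ with a suitable $t\in(0,1/m)$, the configuration $F_m$ is critical and satisfies
\[
1<\varphi(F_m)\le1+\frac\eps m,\qquad S\preceq c\,\varphi(F_m)P .
\]
For $m\ge2$ it also satisfies $|\gamma|\le\eps/(m-1)$ and $\beta-\gamma\le0.051/m$.
\end{lemma}
\begin{proof}
Consider the matrix
\[
M=\big(L(0)J_n+ct\,(G-(1+\eps)I_n)\big)\otimes J_m=L(0)J-c\,mt(1+\eps)P .
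\]
It satisfies $MF_m=0$. Its entries between distinct clusters are $L(\alpha)=h'(\alpha)$ and $L(\beta)=h'(\beta)$, as \eqref{eq:M} requires. Its entries within a cluster are $L(-\eps t)$. So \eqref{eq:M} holds for $m=1$, where also $\varphi(F_1)=1+\eps$. For $m\ge2$ it holds if $t$ is a zero of the continuous function
\[
\Phi(t)=h'(\gamma)-L(-\eps t),
\]
in which $\gamma$ and $L$ depend on $t$.

We look for a zero between
\[
t_0=\frac1{m(1+\eps)}\qquad\text{and}\qquad t_1=\frac1{m+(m-1)\eps}<\frac1m .
\]
On $[t_0,t_1]$, the value $\gamma$ increases from $-\eps t_0m/(m-1)$ to $-\eps t_1$. Throughout this interval we therefore have $\gamma<\alpha$ and $|\gamma|\le\eps/(m-1)\le2\eps/m$, and hence $\beta-\gamma\le0.051/m$.

At $t_1$ we have $\Phi=h'(\gamma)-L(\gamma)>0$, because $h'$ is strictly convex and $\gamma\notin[\alpha,\beta]$. At $t_0$ we have $-\eps t=\gamma-\gamma/m$. The error formula for linear interpolation, with \eqref{eq:h3} and \eqref{eq:c}, gives for some $\xi\in[\gamma,\beta]$
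\[
\Phi(t_0)=\frac{h'''(\xi)}2(\alpha-\gamma)(\beta-\gamma)+\frac{c\gamma}m\le\frac{|\gamma|}m\,(1.505\cdot0.051-0.99)<0 .
\]
Fix a zero $t\in(t_0,t_1)$. The eigenvalues of $F_m^\top F_m$ are $mt(1+\eps)$ and $(1-t)\frac m{m-1}=1-\gamma$, and
\[
1<mt(1+\eps)<mt_1(1+\eps)=1+\eps t_1<1-\gamma .
\]
Thus, for all $m\ge1$, we have $\varphi(F_m)=mt(1+\eps)\in(1,1+\eps/m]$ and
\[
S=c\,\varphi(F_m)P-\big(L(0)-h'(0)\big)J .
\]
Finally, $L(0)\ge h'(0)$, because $h'$ is convex and $\alpha<0<\beta$.
\end{proof}

\begin{lemma}[Energy Comparison]\label{lem:energy}
Let $k=783$ and $d=nm-k$. Let $T_m$ be an orthogonal sum of $k$ regular simplices whose dimensions $d_1,\dots,d_k$ sum to $d$ and differ by at most one. Then $f(T_m)<f(F_m)$.
\end{lemma}
\begin{proof}
Put $\psi(x)=h(x)-h(0)-h'(0)x$. A centered configuration has $\sum_{i\ne j}g_{ij}=-N$, so it suffices to compare $\Psi=\sum_{i\ne j}\psi(g_{ij})$. Let $\kappa=(p+1)/6\ge1/3$. Taylor's formula, the monotonicity of $h'''$, and \eqref{eq:h3} give
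\[
\psi(x)\ge\tfrac12x^2+\kappa x^3\quad(x<1),\qquad \psi(x)\le\tfrac12x^2+0.9\kappa x^3\quad(-\tfrac1{39}\le x\le0).
\]
The Gram matrix of $F_m$ has rank $d$ and trace $N$, so $\sum_{i\ne j}g_{ij}^2\ge N^2/d-N=k+k^2/d$. By Lemma~\ref{lem:crit},
\[
\sum_{i\ne j}g_{ij}^3\ge-nm\big(3510m|\alpha|^3+(m-1)|\gamma|^3\big)\ge-\frac nm\Big(\frac{3510}{390^3}+4\eps^3\Big)\ge-\frac4m .
\]
Hence $\Psi(F_m)\ge\frac12(k+k^2/d)-4\kappa/m$.

For $T_m$, the mean $\bar d=d/k$ and every $d_a$ are at least $39$. Therefore
\[
\frac{k^2}d\le\sum_a\frac1{d_a}=\frac{k^2}d+\sum_a\frac{(d_a-\bar d)^2}{\bar d^{\,2}d_a}\le\frac{k^2}d\Big(1+\frac1{39^2}\Big).
\]
In $T_m$ we have $\sum_{i\ne j}g_{ij}^2=k+\sum_a1/d_a$ and $\sum_{i\ne j}g_{ij}^3\le-\sum_a1/d_a$. It follows that $\Psi(T_m)\le\frac12(k+k^2/d)-0.8\kappa k^2/d$. Since $k^2/d>19/m$, this is smaller than $\Psi(F_m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

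\begin{proof}
Write $d-k+1566=31671m+r$ with integers $m\ge1$ and $0\le r\le31670$. We claim that
\[
r\le(k-783)(39m-1).
\]
Under the first hypothesis, the right side is at least $834\cdot38=31692$. Under the second, $m\ge813$, so it is at least $39\cdot813-1=31706$.

We can therefore choose integers $\ell_1,\dots,\ell_{k-783}\in[2,39m+1]$ with $\sum_a(\ell_a-2)=r$. Set
\[
X=F_m\oplus\Delta_{\ell_1}\oplus\dots\oplus\Delta_{\ell_{k-783}} .
\]
This configuration has $31671m+r+2(k-783)=d+k$ points. The number of points exceeds the dimension by $783+(k-783)=k$, so the dimension is $d$.

By Theorem~\ref{thm:fischer}(ii) and Lemma~\ref{lem:simplex}, every block has $\varphi>1$, every simplex has $\sigma\le1$, and
\[
\sigma(F_m)<1+\frac1{39m}\le\varphi(\Delta_{\ell_a})\qquad\text{for all }a .
\]
Theorem~\ref{thm:sum}(i) shows that $X$ is stable, and Lemma~\ref{lem:local} shows that it is a local minimizer. It contains two distinct points with a positive inner product, so it is not an orthogonal sum of regular simplices. Replacing $F_m$ by $T_m$ leaves all inner products between blocks equal to zero, and so lowers the energy by Lemma~\ref{lem:energy}. Hence $X$ is not a global minimizer.
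\end{proof}

\end{document}
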